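# Consistency of envelopes under nonlinearity and heteroscedasticity: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

## Summary

Zhang et al. (2020) estimate the martingale difference divergence envelope by minimizing a log-determinant objective function, and enlarge it to the central mean envelope by a second minimization. They state that both parts are $\sqrt n$-consistent. We derive consistency from one deterministic bound, proved using Taylor's formula and the definition of an envelope as a smallest invariant subspace. The dimensions are fixed and known, the covariance matrices are positive definite, and the sample moments are assumed to be $\sqrt n$-consistent. The bound gives the result for the first part in full. The statement for the second part is false as published, and we give a three-dimensional counterexample. We prove it under an additional identification condition. This condition is also necessary when the response is conditionally normal, fourth moments are finite and the conditional covariance is constant outside the central mean envelope. After an amendment of the second objective function, the whole conclusion holds under the original assumptions that the slices cover the central mean envelope and have a common covariance outside it.

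*Some key words*: Envelope model; Heteroscedasticity; Quadratic growth; Reducing subspace; Sufficient dimension reduction.

## 1. Introduction

In the regression of $Y\in\mathbb R^r$ on $X\in\mathbb R^p$ through the linear model $Y=\alpha+\beta X+\varepsilon$, Cook et al. (2010) showed that efficiency can be gained by confining attention to a subspace that contains the columns of $\beta$ and is invariant under the error covariance. The smallest such subspace is an envelope.

**Definition 1** (Cook et al., 2010). *A subspace $\mathcal S$ reduces a symmetric matrix $A$ if $A\mathcal S\subseteq\mathcal S$. The envelope $\mathcal E_A(\mathcal B)$ is the smallest subspace that reduces $A$ and contains $\mathcal B$.*

Zhang et al. (2020) removed the assumptions of a linear mean and a constant covariance. They introduced two nested subspaces, the martingale difference divergence envelope $\mathcal E_1$ and the central mean envelope $\mathcal E$, and estimated $\mathcal E$ in two parts: first $\mathcal E_1$, and then its orthogonal complement $\mathcal D$ within $\mathcal E$. Their main theoretical result, stated as their Propositions 4 and 5, is that any global minimizers of the two objective functions give $\sqrt n$-consistent projections.

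Their Proposition 4 is deduced from Proposition 3 of Cook & Zhang (2016), which treats a single covariance matrix and is the closest earlier result to ours. Rates for envelope estimators are usually obtained from general asymptotic theory, either for extremum estimators (Amemiya, 1985) or for overparameterized models (Shapiro, 1986). The latter is used by Cook et al. (2013) and, for several groups, by Osumi et al. (2026). Such arguments require a parameterization, an identification step and the verification of regularity conditions.

We instead show that the population objective function grows quadratically away from the envelope. Consider the vectors whose distance from every candidate subspace is at most a constant times the square root of that candidate's excess objective value. These vectors form an invariant subspace containing the generators of the envelope, so by minimality they include the whole envelope. This observation gives identification and the rate together, for any number of covariance matrices. It needs no coordinates or Hessian on the Grassmann manifold, no assumption on eigenvalue multiplicities and no preliminary proof of consistency.

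The other ingredients are known. The determinant identity in §3.1 is standard for envelopes (Cook et al., 2010; Cook & Zhang, 2016). Lemma 2 refines the classical derivation of Fischer's inequality from concavity; see Ipsen & Lee (2011) for related error bounds. The passage from quadratic growth to stability of minimizers is a standard device in optimization (Bonnans & Shapiro, 2000, Proposition 4.32). We prove all three in the form needed.

The bound also identifies the subspace that the second objective function actually determines, and this can be smaller than $\mathcal D$. Proposition 5 of Zhang et al. (2020) therefore cannot be proved as stated. In §4 we prove it under an additional condition, and prove its full conclusion under the original conditions for an amended estimator. In §5 we show that the additional condition cannot be weakened for conditionally normal responses with finite fourth moments and constant immaterial covariance. Our references to Zhang et al. (2020) are to their main text; we have not seen their supplementary proofs, and we assume none of their results. All proofs are in the Appendix.

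## 2. Brief review of the two envelopes

We write $P_{\mathcal S}$ for the orthogonal projection onto $\mathcal S$ and $Q_{\mathcal S}=I-P_{\mathcal S}$. The symbol $|\cdot|$ denotes the determinant and $\|\cdot\|$ the Euclidean or Frobenius norm. Suppose that $E\|Y\|^2<\infty$, and let
$$
m(X)=E(Y\mid X),\quad \Sigma(X)=\operatorname{cov}(Y\mid X),\quad \Sigma=E\{\Sigma(X)\},\quad \Sigma_Y=\operatorname{cov}(Y).
$$
With $(X',Y')$ an independent copy of $(X,Y)$, the martingale difference divergence matrix of Lee & Shao (2018) is
$$
M=-E\big[\{Y-E(Y)\}\{Y'-E(Y)\}^{\mathrm T}\|X-X'\|\big],
$$
which we assume to exist. Its sample version is $\hat M=-n^{-2}\sum_{k,l}(Y_k-\bar Y)(Y_l-\bar Y)^{\mathrm T}\|X_k-X_l\|$. Put $\mathcal M=\operatorname{span}(M)$.

**Definition 2** (Zhang et al., 2020). *The martingale difference divergence envelope is $\mathcal E_1=\mathcal E_\Sigma(\mathcal M)$. The central mean envelope $\mathcal E$ is the smallest subspace $\mathcal S$ for which $E(Q_{\mathcal S}Y\mid X)=E(Q_{\mathcal S}Y)$ and $\operatorname{cov}(Q_{\mathcal S}Y,P_{\mathcal S}Y\mid X)=0$ almost surely.*

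Let $(G,G_0)$ and $(\Gamma,\Gamma_0)$ be orthogonal matrices with $\operatorname{span}(G)=\mathcal E_1$ and $\operatorname{span}(\Gamma)=\mathcal E$. The dimensions $u_1=\dim(\mathcal E_1)$ and $u=\dim(\mathcal E)$ are taken as known. Let $\mathcal D=\mathcal E\cap\mathcal E_1^\perp$ and $u_2=u-u_1$.

Partition the support of $X$ into slices $\mathcal R_1,\ldots,\mathcal R_H$, where $H\ge2$, with probabilities $\pi_h>0$. Let $\Sigma_h=\operatorname{cov}(Y\mid X\in\mathcal R_h)$ and $\bar\Sigma=\sum_h\pi_h\Sigma_h$. From $n$ independent observations, $n_h$ of them in slice $h$, form $\hat\pi_h=n_h/n$, the covariance estimators $\hat\Sigma_Y$ and $\hat\Sigma_h$, and $\hat\Sigma=\sum_h\hat\pi_h\hat\Sigma_h$. The assumptions of Zhang et al. (2020, §§4.2 and 4.4) are the following.

*Condition 1.* The matrices $\Sigma_Y$ and $\Sigma_h$ are positive definite, and $\hat\Sigma_Y$, $\hat M$, $\hat\Sigma_h$ and $\hat\pi_h$ are $\sqrt n$-consistent.

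*Condition 2.* For all $h$, $\Sigma_h=\Gamma\Omega_h\Gamma^{\mathrm T}+\Gamma_0\Omega_0\Gamma_0^{\mathrm T}$, where $\Omega_0$ does not depend on $h$.

*Condition 3.* The slices cover the central mean envelope: $\mathcal E=\sum_h\mathcal E_{\Sigma_h}(\mathcal M)$.

The requirement on $\hat\pi_h$ is automatic for fixed slices. In their coverage condition (14), Zhang et al. write the left-hand side as $\sum_x\mathcal E_{\Sigma(x)}(\mathcal M)$, which they identify with $\mathcal E$. We write $\mathcal E$ itself, because that sum can be smaller. For instance, let $e_j$ be the standard basis vectors, let $\mathcal M=\operatorname{span}(e_1)$, and let $\Sigma(X)$ take the two values $I_3+(e_1e_2^{\mathrm T}+e_2e_1^{\mathrm T})/2$ and $I_3+(e_2e_3^{\mathrm T}+e_3e_2^{\mathrm T})/2$. Then the sum is $\operatorname{span}(e_1,e_2)$, whereas $\mathcal E=\mathbb R^3$. The counterexample in §5 satisfies both versions of the condition.

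The next lemma collects the population facts that we need. Part (i) is due to Lee & Shao (2018), and parts (ii) and (iii) are essentially Propositions 2 and 3 of Zhang et al. (2020).

**Lemma 1.** *The following statements hold.*

*(i) $M\ge0$, and $\mathcal M$ is the smallest subspace containing $m(X)-E(Y)$ almost surely.*

*(ii) $\mathcal E_1=\mathcal E_{\Sigma_Y}(\mathcal M)=\mathcal E_{\bar\Sigma}(\mathcal M)$.*

*(iii) $\mathcal E_1\subseteq\mathcal E$, with equality if $\Sigma(X)$ is constant.*

*(iv) Under Conditions 2 and 3, $\mathcal E$ is the smallest subspace that reduces every $\Sigma_h$ and contains $\mathcal M$ and the columns of every $\Sigma_h-\Sigma_k$.*

## 3. A perturbation bound for envelopes

### 3.1. *The objective function and its expansion*

All the objective functions below have one form. Let $\Theta$ be the set of lists $\theta=(\pi_h,A_h,B)$ consisting of one or more positive weights $\pi_h$ with sum one and symmetric positive-definite matrices $A_h$ and $B$ of a common order. Put $U=B-\sum_h\pi_hA_h$. For an orthogonal matrix $(F,F_0)$, write $P=FF^{\mathrm T}$ and $Q=I-P$, and define
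$$
J_\theta(P)=\log|F^{\mathrm T}B^{-1}F|+\sum_h\pi_h\log|F^{\mathrm T}A_hF|.
$$
The Schur complement formula gives $|F^{\mathrm T}B^{-1}F|=|F_0^{\mathrm T}BF_0|/|B|$, and hence
$$
J_\theta(P)=\sum_h\pi_h\log|PA_hP+QBQ|-\log|B|. \tag{1}
$$
It is therefore natural to compare $PA_hP+QBQ$ with $A_h$. Set
$$
D_h=PA_hP+QBQ-A_h,\qquad \Delta_\theta(P)=J_\theta(P)+\log|B|-\sum_h\pi_h\log|A_h|.
$$
Multiplying $D_h$ by $Q$ shows that
$$
QA_hP=-QD_hP,\qquad Q(A_h-A_k)=Q(D_k-D_h). \tag{2}
$$

**Lemma 2.** *Suppose that the eigenvalues of $B$ and of every $A_h$ lie in $[a,b]$, where $a>0$. For each orthogonal projection $P$ there are numbers $\kappa_h\in[1/(2b^2),1/(2a^2)]$ such that*
$$
\Delta_\theta(P)=\operatorname{tr}\{(F_0^{\mathrm T}BF_0)^{-1}F_0^{\mathrm T}UF_0\}+\sum_h\pi_h\kappa_h\|D_h\|^2. \tag{3}
$$

### 3.2. *Quadratic growth and stability*

When $U\ge0$, both terms of (3) are nonnegative. They vanish together on the following subspace.

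**Definition 3.** *The subspace $\mathcal E(\theta)$ is the smallest one that reduces every $A_h$ and contains the columns of $U$ and of every $A_h-A_k$. The projection onto it is $P_\theta$.*

**Proposition 1.** *Let $\theta\in\Theta$ satisfy $U\ge0$. There are positive constants $c$, $C$ and $\epsilon$, depending only on $\theta$, such that the following hold for every orthogonal projection $P$ with the same rank as $P_\theta$.*

*(i) $J_\theta(P)-J_\theta(P_\theta)\ge c\|P-P_\theta\|^2$.*

*(ii) If $\theta'\in\Theta$, $\|\theta'-\theta\|\le\epsilon$ and $J_{\theta'}(P)\le J_{\theta'}(P_\theta)$, then $\|P-P_\theta\|\le C\|\theta'-\theta\|$.*

Part (i) with $U=0$ is a quantitative form of Lemma 3 of Zhang et al. (2020). Part (ii) places no sign or rank restriction on the perturbed value of $U$. It applies to any minimizer of $J_{\theta'}$ over any family of projections of the right rank that includes $P_\theta$.

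## 4. Consistency

### 4.1. *Estimating the martingale difference divergence envelope*

The first part of the estimator of Zhang et al. (2020) is a matrix $\hat G$ that minimizes
$$
\log|F^{\mathrm T}(\hat\Sigma_Y+\hat M)^{-1}F|+\log|F^{\mathrm T}\hat\Sigma_YF| \tag{4}
$$
subject to $F^{\mathrm T}F=I_{u_1}$. The next result is their Proposition 4.

**Proposition 2.** *Suppose that $\Sigma_Y>0$ and that $\hat\Sigma_Y$ and $\hat M$ are $\sqrt n$-consistent. Then every minimizer of (4) satisfies $P_{\hat G}-P_{\mathcal E_1}=O_p(n^{-1/2})$.*

### 4.2. *Estimating the central mean envelope: the original second part*

Let $(\hat G,\hat G_0)$ be orthogonal. Zhang et al. (2020, equation (12)) estimate $\mathcal D$ by $\operatorname{span}(\hat G_0\hat L)$, where $\hat L$ minimizes
$$
\log|L^{\mathrm T}\hat G_0^{\mathrm T}\hat\Sigma^{-1}\hat G_0L|+\sum_h\hat\pi_h\log|L^{\mathrm T}\hat G_0^{\mathrm T}\hat\Sigma_h\hat G_0L| \tag{5}
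$$
subject to $L^{\mathrm T}L=I_{u_2}$. Their Proposition 5 asserts that Conditions 1–3 imply
$$
P_{\hat G_0\hat L}-P_{\mathcal D}=O_p(n^{-1/2}),\qquad P_{(\hat G,\hat G_0\hat L)}-P_{\mathcal E}=O_p(n^{-1/2}). \tag{6}
$$

The population version of (5) does not involve the blocks $G_0^{\mathrm T}\Sigma_hG$. To describe what it does determine, write $Q_1=G_0G_0^{\mathrm T}$. Let $\mathcal D_0$ be the smallest subspace that reduces every $Q_1\Sigma_hQ_1$ and contains the columns of every $Q_1(\Sigma_h-\Sigma_k)Q_1$. Under Condition 2 the subspace $\mathcal D=Q_1\mathcal E$ has both properties, so $\mathcal D_0\subseteq\mathcal D$. The additional condition is that
$$
\mathcal D_0=\mathcal D\quad\text{or}\quad u=r. \tag{7}
$$

**Proposition 3.** *Under Conditions 1 and 2 and (7), all minimizers of (4) and (5) satisfy (6).*

### 4.3. *Estimating the central mean envelope: an amended second part*

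The discarded blocks can be restored without enlarging the optimization problem. Let $\tilde L$ minimize
$$
\log|L^{\mathrm T}(\hat G_0^{\mathrm T}\hat\Sigma\hat G_0)^{-1}L|+\sum_h\hat\pi_h\log|L^{\mathrm T}(\hat G_0^{\mathrm T}\hat\Sigma_h^{-1}\hat G_0)^{-1}L| \tag{8}
$$
subject to $L^{\mathrm T}L=I_{u_2}$. The matrix $(\hat G_0^{\mathrm T}\hat\Sigma_h^{-1}\hat G_0)^{-1}$ is the residual covariance from the linear regression of $\hat G_0^{\mathrm T}Y$ on $\hat G^{\mathrm T}Y$ within slice $h$.

For $F=(\hat G,\hat G_0L)$ and any $S>0$, the Schur complement formula gives
$$
|F^{\mathrm T}SF|=|\hat G^{\mathrm T}S\hat G|\,|L^{\mathrm T}(\hat G_0^{\mathrm T}S^{-1}\hat G_0)^{-1}L|.
$$
Thus (8) differs by a constant from
$$
\log|F^{\mathrm T}\hat\Sigma^{-1}F|+\sum_h\hat\pi_h\log|F^{\mathrm T}\hat\Sigma_hF|. \tag{9}
$$
This is the sample version of objective function (13) of Zhang et al. (2020), now minimized over the $u$-dimensional subspaces that contain $\operatorname{span}(\hat G)$.

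**Proposition 4.** *Under Conditions 1–3, all minimizers of (4) and (8) satisfy (6) with $\tilde L$ in place of $\hat L$.*

## 5. A counterexample

Let $r=3$, let $X=\pm1$ with equal probabilities, and take these two values as the slices. Suppose that
$$
Y\mid X\sim N\{Xe_1,\ I_3+X(e_1e_2^{\mathrm T}+e_2e_1^{\mathrm T})/2\}.
$$
Here $\Sigma=I_3$ and $\mathcal E_1=\mathcal M=\operatorname{span}(e_1)$. Both envelopes $\mathcal E_{\Sigma_h}(\mathcal M)$ equal $\mathcal E=\operatorname{span}(e_1,e_2)$, so Conditions 1–3 hold and $\mathcal D=\operatorname{span}(e_2)$. However, $G_0^{\mathrm T}\Sigma_hG_0=I_2$ in both slices. Hence $\mathcal D_0=\{0\}$, and the population version of (5) is identically zero.

A flat population objective function does not by itself rule out consistency, since sampling fluctuations might favour the correct direction. The next result excludes this possibility.

**Proposition 5.** *Suppose that $Y\mid X$ is normal, that $\Sigma(X)=\Gamma\Omega(X)\Gamma^{\mathrm T}+\Gamma_0\Omega_0\Gamma_0^{\mathrm T}$ with $\Omega_0$ constant, and that $E(\|X\|^4+\|Y\|^4)<\infty$. Let the slices be fixed, with every $\Sigma_h>0$, and use the ordinary sample moments. If (7) fails, then for any choice of minimizers of (4) and (5), neither difference in (6) tends to zero in probability.*

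Within this class of models, (7) is therefore necessary and sufficient for (6). In particular, the example above disproves Proposition 5 of Zhang et al. (2020), while the amended estimator is $\sqrt n$-consistent there.

## 6. Discussion

Our results concern global minimizers with fixed, known dimensions. They do not cover sequential algorithms or dimension selection, and the constants in Proposition 1 are not uniform in $\theta$. The necessity of (7) has been proved only under the assumptions of Proposition 5.

Under Condition 2, $\mathcal D$ is always one of the population minimizers of (5), so a local search started near it may perform well even when (7) fails. We accordingly draw no conclusion about the numerical results of Zhang et al. (2020). A finite-sample comparison of (5) and (8) remains to be made.

## Appendix

### *Proof of Lemma* 1

For a constant $c_p>0$, we have $\|x\|=c_p\int\{1-\cos(t^{\mathrm T}x)\}\|t\|^{-p-1}\,dt$ for all $x\in\mathbb R^p$ (Székely et al., 2007, Lemma 1). Put $Z=v^{\mathrm T}\{Y-E(Y)\}$. Since $E(Z)=0$, Fubini's theorem gives
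$$
v^{\mathrm T}Mv=c_p\int|E\{Z\exp(it^{\mathrm T}X)\}|^2\,\|t\|^{-p-1}\,dt\ge0,
$$
where $|\cdot|$ here is the modulus. By uniqueness of Fourier transforms, the integral vanishes if and only if $E(Z\mid X)=0$ almost surely. This proves (i).

By (i), the matrices $\Sigma_Y-\Sigma=\operatorname{cov}\{m(X)\}$ and $\bar\Sigma-\Sigma=\sum_h\pi_h\operatorname{cov}\{m(X)\mid X\in\mathcal R_h\}$ have their columns in $\mathcal M$. A subspace containing $\mathcal M$ therefore reduces all or none of $\Sigma$, $\Sigma_Y$ and $\bar\Sigma$, which proves (ii).

Again by (i), $\mathcal E$ is the smallest subspace that contains $\mathcal M$ and reduces $\Sigma(X)$ almost surely. Taking expectations gives (iii).

Under Condition 2, $\mathcal E$ has the properties listed in (iv). Any subspace with those properties contains every $\mathcal E_{\Sigma_h}(\mathcal M)$, and hence contains $\mathcal E$ by Condition 3. ∎

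### *Proof of Lemma* 2

Let $S_h=PA_hP+QBQ$. For $0\le t\le1$, the matrix $S_h-tD_h=(1-t)S_h+tA_h$ has its eigenvalues in $[a,b]$. The function $f(t)=-\log|S_h-tD_h|$ satisfies $f'(0)=\operatorname{tr}(S_h^{-1}D_h)$ and
$$
f''(t)=\|(S_h-tD_h)^{-1/2}D_h(S_h-tD_h)^{-1/2}\|^2\in\big[\,\|D_h\|^2/b^2,\ \|D_h\|^2/a^2\,\big].
$$
Taylor's formula gives $\log|S_h|-\log|A_h|=\operatorname{tr}(S_h^{-1}D_h)+\kappa_h\|D_h\|^2$.

In the basis $(F,F_0)$, the matrix $S_h$ is block diagonal with second block $F_0^{\mathrm T}BF_0$. The diagonal blocks of $D_h$ are $0$ and $F_0^{\mathrm T}(B-A_h)F_0$. Hence
$$
\operatorname{tr}(S_h^{-1}D_h)=\operatorname{tr}\{(F_0^{\mathrm T}BF_0)^{-1}F_0^{\mathrm T}(B-A_h)F_0\}.
$$
Averaging with weights $\pi_h$ and using (1) gives (3). ∎

### *Proof of Proposition* 1

(i) At $P=P_\theta$ we have $QU=0$, $QA_hP=0$ and $QA_h=QB$. Thus every $D_h$ vanishes, and $\Delta_\theta(P_\theta)=0$ by (3). It follows that $\Delta_\theta(P)=J_\theta(P)-J_\theta(P_\theta)$ for every $P$.

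Since $0\le U\le B\le bI$, we have $U^2\le bU$. The trace in (3) is therefore at least $\operatorname{tr}(F_0^{\mathrm T}UF_0)/b\ge\|QU\|^2/b^2$. By (2) and (3), there is a constant $C_0$ such that, for all $P$,
$$
\|QU\|,\quad \|Q(A_h-A_k)\|,\quad \|QA_hP\|\ \le\ C_0\,\Delta_\theta(P)^{1/2}.
$$

Now consider the linear subspace
$$
\mathcal V=\{v:\ \text{for some } C_v<\infty,\ \|Qv\|\le C_v\,\Delta_\theta(P)^{1/2}\text{ for all }P\}.
$$
The first two bounds show that $\mathcal V$ contains the columns of $U$ and of every $A_h-A_k$. The third shows that $\mathcal V$ reduces every $A_h$, because
$$
QA_hv=(QA_hP)v+QA_h(Qv).
$$
By Definition 3, $\mathcal E(\theta)\subseteq\mathcal V$. Summing over an orthonormal basis of $\mathcal E(\theta)$ gives $\|QP_\theta\|^2\le C_1\Delta_\theta(P)$ for a constant $C_1$. For projections of equal rank, $\|P-P_\theta\|^2=2\|QP_\theta\|^2$, and (i) follows.

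(ii) For any symmetric $P$, with $Q=I-P$, the matrix $PA_hP+QBQ$ is positive definite, since $Px$ and $Qx$ cannot both vanish when $x\ne0$. The right-hand side of (1) is thus smooth in $(\theta,P)$ on the product of $\Theta$ and the space of symmetric matrices. For small $\epsilon$, its mixed second derivatives are bounded on the compact convex set $\{\theta'\in\Theta:\|\theta'-\theta\|\le\epsilon\}\times\{P:0\le P\le I\}$. Using (i), then the inequality $J_{\theta'}(P)\le J_{\theta'}(P_\theta)$, and then the mean value theorem, we obtain
$$
c\|P-P_\theta\|^2\le(J_\theta-J_{\theta'})(P)-(J_\theta-J_{\theta'})(P_\theta)\le C_2\|\theta'-\theta\|\,\|P-P_\theta\|. \qquad ∎
$$

### *Proof of Proposition* 2

Take a single weight $\pi_1=1$, with $A_1=\Sigma_Y$ and $B=\Sigma_Y+M$. Then $U=M\ge0$ and $\mathcal E(\theta)=\mathcal E_1$ by Lemma 1. The function (4) is $J_{\hat\theta}$ for the corresponding sample list $\hat\theta=\theta+O_p(n^{-1/2})$, so Proposition 1(ii) applies with probability tending to one. ∎

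### *Proof of Proposition* 3

The estimated subspaces do not depend on the bases chosen for $\operatorname{span}(\hat G)$ and its complement. We may therefore take $(\hat G,\hat G_0)$ to be the Gram–Schmidt orthonormalization of $(P_{\hat G}G,G_0)$. This operation is smooth near $(G,G_0)$, so with probability tending to one,
$$
\|(\hat G,\hat G_0)-(G,G_0)\|\le C\|P_{\hat G}-P_{\mathcal E_1}\|=O_p(n^{-1/2}). \tag{A1}
$$

The function (5) is $J_{\hat\theta}(LL^{\mathrm T})$ with
$$
\hat\theta=\{\hat\pi_h,\ \hat G_0^{\mathrm T}\hat\Sigma_h\hat G_0,\ (\hat G_0^{\mathrm T}\hat\Sigma^{-1}\hat G_0)^{-1}\}.
$$
Since $\mathcal E_1$ reduces $\bar\Sigma$, this list is $\sqrt n$-consistent for
$$
\theta=(\pi_h,\ G_0^{\mathrm T}\Sigma_hG_0,\ G_0^{\mathrm T}\bar\Sigma G_0),
$$
for which $U=0$ and $\mathcal E(\theta)=G_0^{\mathrm T}\mathcal D_0$.

If $\mathcal D_0=\mathcal D$, Proposition 1(ii) gives $\hat L\hat L^{\mathrm T}=G_0^{\mathrm T}P_{\mathcal D}G_0+O_p(n^{-1/2})$. Together with (A1), this is the first assertion of (6). If $u=r$, then $P_{\hat G_0\hat L}=I-P_{\hat G}$ and the same assertion follows from Proposition 2. Adding $P_{\hat G}$ gives the second assertion. ∎

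### *Proof of Proposition* 4

By (A1), the orthogonal matrix $R=(\hat G,\hat G_0)(G,G_0)^{\mathrm T}$ equals $I+O_p(n^{-1/2})$, and it maps $\mathcal E_1$ onto $\operatorname{span}(\hat G)$. Put $\tilde P=R^{\mathrm T}P_{(\hat G,\hat G_0\tilde L)}R$. By (9), $\tilde P$ minimizes the objective function with list $(\hat\pi_h,R^{\mathrm T}\hat\Sigma_hR,R^{\mathrm T}\hat\Sigma R)$ over the rank-$u$ projections whose range contains $\mathcal E_1$. One such projection is $P_{\mathcal E}$.

All these projections satisfy $QM=0$. By (1), adding $M$ to the last matrix in the list changes the objective function on this family only by a constant. The new list is $\sqrt n$-consistent for $\theta=(\pi_h,\Sigma_h,\bar\Sigma+M)$, for which $U=M$ and, by Lemma 1(iv), $\mathcal E(\theta)=\mathcal E$.

Proposition 1(ii) gives $\tilde P=P_{\mathcal E}+O_p(n^{-1/2})$. Undoing the rotation proves the second assertion of (6), and subtracting $P_{\hat G}$ proves the first. ∎

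### *Proof of Proposition* 5

The assumptions imply Conditions 1 and 2, and we may take $E(Y)=0$. Since $u<r$, there are a unit vector $w\in\mathcal E^\perp$ and a number $\lambda>0$ such that $\Sigma(X)w=\lambda w$ almost surely. Then $\Sigma_hw=\lambda w$ for every $h$. Moreover, $W=w^{\mathrm T}Y$ is $N(0,\lambda)$ and is independent of $\xi=(X,Q_wY)$.

Put $\tau=w^{\mathrm T}(\hat\Sigma_1-\hat\Sigma_2)w$. Let the vector $V$ list the entries of
$$
\hat\Sigma_Y-\Sigma_Y,\quad \hat M-M,\quad \hat\Sigma-\bar\Sigma,\quad Q_w(\hat\Sigma_h-\Sigma_h)\quad(h=1,\ldots,H),
$$
and put $\eta=\|V\|$. We show that $|\tau|/\eta$ is large with nonvanishing probability, and that the estimator then nearly contains the wrong direction $w$.

*Step 1: the limiting distribution.* A second-order $U$-statistic with square-integrable kernel differs from its linear projection by $o_p(n^{-1/2})$ (Hoeffding, 1948). By this fact and the delta method, $\tau$ and $V$ are asymptotically linear. The influence function of $\tau$ is $(W^2-\lambda)s(X)$, where
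$$
s(X)=1(X\in\mathcal R_1)/\pi_1-1(X\in\mathcal R_2)/\pi_2.
$$

Use orthonormal coordinates with $w$ as a basis vector. The $(w,w)$ entries of $\hat\Sigma_Y$, $\hat\Sigma$ and $\hat M$ have influence functions $W^2-\lambda$, $W^2-\lambda$ and $0$. Every other entry of $V$ is free of the $W_i$ or linear in them, and so has an influence function of the form $\phi_0(\xi)+W\phi_1(\xi)$. All of these are uncorrelated with $(W^2-\lambda)s(X)$, because
$$
E\{s(X)\}=E(W^2-\lambda)=E\{W(W^2-\lambda)\}=0.
$$
Hence $n^{1/2}(\tau,V)$ converges in distribution to $(T,V_\infty)$, where $T$ is a nondegenerate normal variable independent of $V_\infty$. Consequently,
$$
\liminf_{n\to\infty}\operatorname{pr}(|\tau|>K\eta)\ge\operatorname{pr}(|T|>K\|V_\infty\|)>0\quad\text{for every }K>0. \tag{A2}
$$

*Step 2: a deterministic bound.* Work on the event, of probability tending to one, that the sample moments lie in a small fixed neighbourhood of their limits. The constants implied by $O(\cdot)$ below are nonrandom. Let $\theta=(\pi_h,A_h,B)$ and $\hat\theta=(\hat\pi_h,\hat A_h,\hat B)$ be as in the proof of Proposition 3, and put $z=G_0^{\mathrm T}w$.

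Proposition 1(ii), applied to (4), and the inequality in (A1) give $(\hat G,\hat G_0)=(G,G_0)+O(\eta)$. With $t_h=w^{\mathrm T}(\hat\Sigma_h-\Sigma_h)w$, it follows that
$$
\hat A_h=A_h+t_hzz^{\mathrm T}+O(\eta),\qquad \hat B=B+O(\eta),\qquad t_1-t_2=\tau. \tag{A3}
$$
Since $G^{\mathrm T}\bar\Sigma G_0=0$, the Schur complement formula also gives
$$
\hat B-\sum_h\hat\pi_h\hat A_h=-\hat G_0^{\mathrm T}\hat\Sigma\hat G(\hat G^{\mathrm T}\hat\Sigma\hat G)^{-1}\hat G^{\mathrm T}\hat\Sigma\hat G_0=O(\eta^2).
$$
Thus the trace term in (3), evaluated at $\hat\theta$, is $O(\eta^2)$ uniformly in $P$.

The subspace $\mathcal E(\theta)=G_0^{\mathrm T}\mathcal D_0$ reduces $B$ and has dimension less than $u_2$. On its orthogonal complement every $A_h$ agrees with $B$, and this complement contains the eigenvector $z$ of $B$. Adjoin $z$ to $\mathcal E(\theta)$, together with as many further eigenvectors of $B$ from the complement as are needed to reach dimension $u_2$. Let $P'$ be the projection onto the resulting subspace.

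By (A3), the matrices $D_h$ evaluated at $(\hat\theta,P')$ are $O(\eta)$. Lemma 2 then gives, for $\hat P=\hat L\hat L^{\mathrm T}$,
$$
\Delta_{\hat\theta}(\hat P)\le\Delta_{\hat\theta}(P')=O(\eta^2).
$$
A second use of Lemma 2 shows that the matrices $D_h$ evaluated at $(\hat\theta,\hat P)$ are $O(\eta)$ as well. By (2), $(I-\hat P)(\hat A_1-\hat A_2)=O(\eta)$. Multiplying by $z$, and using (A3) and $(A_1-A_2)z=0$, we obtain
$$
|\tau|\,\|(I-\hat P)z\|\le C\eta. \tag{A4}
$$

*Step 3: conclusion.* By Proposition 2, if either difference in (6) tends to zero in probability, then both do. In that case $\hat Pz\to G_0^{\mathrm T}P_{\mathcal D}w=0$ in probability, so (A4) gives $\operatorname{pr}(|\tau|\le2C\eta)\to1$. This contradicts (A2). ∎
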